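# Every Identifiable Property Can Be Calibrated in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration scores and swap regret both measure what a fair gambler wins against a forecaster. How long does a forecaster need to make these winnings small? Does it need a loss function to do so? We answer both questions for arbitrary properties of a distribution on $K$ outcomes. If a correct forecast passes its test on $L$ independent observations, then the test can be passed against an adaptive adversary in $(\log K)^{O(L)}$ rounds, at fixed accuracy. In particular, every property with a bounded Euclidean identification function can be $\varepsilon$-calibrated in $(\varepsilon^{-1}\log K)^{O(1/\varepsilon^2)}$ rounds. The property may have any dimension and need not be continuous or elicitable. The previous general bound was polynomial in $K$, and we prove that the new exponent is optimal. For forecasts of whole distributions we obtain a trichotomy: the number of rounds is bounded, polylogarithmic or polynomial in $K$, according to the Littlestone and VC dimensions of the tested events. Finally, the dependence on $K$ can be removed exactly when the calibration gambles are approximately dominated by regret gambles of bounded scale.

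**Keywords:** Calibration, Regret, Identification Functions, Online Learning, VC Dimension

## 1 Introduction

Machine learning systems forecast quantiles, risk measures, fitted parameters and whole distributions, often over very large outcome sets. A number or a text of $b$ bits has $K=2^b$ possible values. Such forecasts are commonly judged by their calibration: one collects the rounds on which the same forecast was made and tests whether that forecast describes their outcomes.

Derr and Williamson (2024) give these tests a common form. A gambler plays gambles that the forecaster considers unfavorable, and the score is the gambler's capital. Gambles built from an identification function yield calibration scores, and gambles built from a loss yield regret. If a property has both an identification function and a suitable loss, they show that the two kinds of gambles are equally powerful up to scaling and approximation. They leave aside how a forecaster achieves a low score.

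For a general property, two routes are available. One can discretize the forecasts, as Foster and Vohra (1998) did, and pay for the size of the grid. Or one can calibrate the whole distribution and read off the property, which takes a number of rounds polynomial in $K$ (Peng, 2025). In the worst case both are exponential in the length of an outcome. **How many rounds does it take to calibrate an arbitrary property?**

The known dimension-free guarantees come from regret minimization (Dagan et al., 2024; Peng and Rubinstein, 2024; Fishelson et al., 2025). But a vector-valued identifiable property need not be the minimizer of any loss. **Is a loss merely a convenient tool for calibration, or must one exist whenever calibration is possible?**

**Warm-Up.** The following heuristic explains our forecaster. Suppose the outcomes come from a stochastic process with a known law. At most $\ln K$ nats can be learned about one future outcome. If we cut the wait for that outcome into $M$ stretches, a typical stretch therefore reveals at most $(\ln K)/M$ nats about it.

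Now pick dates roughly $M,M^2,\dots,M^L$ days ahead, with $M\gg\ln K$. Each outcome is almost independent of those on the earlier dates, because these all fall into a short initial stretch of its wait. The forecaster averages the $L$ conditional laws, computes the property of this average, and announces that value on all $L$ dates. The gambler then faces a correct forecast on $L$ nearly independent observations.

Section 3 turns this idea into an explicit strategy that needs no stochastic assumption.

### 1.1 Paper Outline

Section 2 fixes the setup. Sections 3 to 6 contain the results, and Section 7 places them in the literature.

**Contributions – Sections 3 and 4.** We determine the worst-case number of rounds.

1. For every fair family of gambles, we reduce adversarial calibration to a law of large numbers for independent observations (Theorem 4).
2. We show that the resulting exponents cannot be improved (Theorem 6 and Corollary 7).

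| Restriction on gambler | Via the whole distribution | Upper bound here | Worst-case lower bound here |
|---|---|---|---|
| Euclidean calibration gambles | polynomial in $K$ | $(\log K)^{O(1/\varepsilon^2)}$ | $(\log K)^{\Omega(1/\varepsilon^2)}$ |
| Events of VC dimension $d\ge5$ | polynomial in $K$ | $(\log K)^{O(d/\varepsilon^2)}$ | $(\log K)^{\Omega(d)}$ |

*Table 1: Rounds needed to reach a small fixed score $\varepsilon$, for large $K$.*

**Contributions – Sections 5 and 6.** We determine when even the logarithm can be avoided.

1. Every calibrated forecaster defines a loss whose scaled regret dominates the calibration error. Conversely, every such loss defines a calibrated forecaster. The scale and the number of rounds bound each other independently of $K$ (Theorem 9).
2. Calibration of distribution forecasts against a class of events has exactly three regimes (Theorem 12).

### 1.2 Clarification of Terms and Scope

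**Rounds and Computation.** We count rounds. Our forecaster is explicit, but it stores distributions on the outcome set. We make no claim about running time polynomial in $\log K$.

**Fixed Accuracy.** The bounds are aimed at large outcome sets. The regime of fixed $K$ and vanishing $\varepsilon$ is a different problem (Section 7.1).

**Two Kinds of Nature.** An *oblivious* Nature fixes all outcomes in advance. An *adaptive* Nature sees all past forecasts, but not the current one. Theorem 4 holds against an adaptive Nature, and all lower bounds hold against an oblivious one. The upper bounds in Theorems 9 and 12(a) are for an oblivious Nature.

## 2 Formal Setup

Let $\mathcal Y$ be a set of $K\ge2$ outcomes, and let $\mathcal V$ be an arbitrary set of forecasts. Each $\gamma\in\mathcal V$ comes with a set of gambles $R_\gamma\subseteq[-1,1]^{\mathcal Y}$ containing $0$, called its *restriction*. The *error* of $\gamma$ under $\phi\in\Delta(\mathcal Y)$ is
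$$e(\gamma,\phi):=\sup_{g\in R_\gamma}\mathbb E_\phi[g]\in[0,1].$$

**Definition 1 (Fair Family).** The family $(R_\gamma)$ is *fair* if for every $\phi\in\Delta(\mathcal Y)$ there is a forecast $\Gamma(\phi)$ with $e(\Gamma(\phi),\phi)=0$.

This holds whenever $R_\gamma$ consists of available gambles, in the sense of Derr and Williamson (2024), for a property defined on all of $\Delta(\mathcal Y)$. If the property is set-valued, $\Gamma$ is any selection. We use two kinds of fair families.

- **Euclidean calibration gambles.** Let $\nu_\gamma:\mathcal Y\to\mathbb R^k$ satisfy $\|\nu_\gamma(y)\|_2\le1$, and suppose that $\mathbb E_\phi[\nu_\gamma]=0$ has a solution $\gamma$ for every $\phi$. We call $\nu$ an *identification function* and put $R_\gamma=\{\langle z,\nu_\gamma\rangle:\|z\|_2\le1\}$. Then $e(\gamma,\phi)=\|\mathbb E_\phi[\nu_\gamma]\|_2$.
- **Event gambles.** Let $\mathcal V=\Delta(\mathcal Y)$. For each $\gamma$, let $\mathcal E_\gamma$ be a class of events that contains $\emptyset$ and is closed under complements. Put $R_\gamma=\{\mathbf 1_E-\gamma(E):E\in\mathcal E_\gamma\}$.

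In round $t$, Forecaster chooses $v_t\in\mathcal V$ and Nature simultaneously chooses $y_t\in\mathcal Y$. Forecaster may randomize. To avoid questions of measurability, all randomization is finitely supported.

**Definition 2 (Score and Horizon).** The *score* after $n$ rounds is
$$S_n:=\frac1n\sum_{\gamma}\ \sup_{g\in R_\gamma}\ \sum_{t\le n:\,v_t=\gamma}g(y_t).$$
The *horizon* $N(\varepsilon)$ is the least $n\ge 1$ for which some forecaster guarantees $\mathbb E[S_n]\le\varepsilon$ on every fixed outcome sequence.

For Euclidean calibration gambles, $S_n$ is the usual expected calibration error. For regret gambles $R_\gamma=\{\ell_\gamma-\ell_c:c\in\mathcal V\}$, it is the average swap regret.

Suprema are subadditive. Hence splitting the rounds with a common forecast into smaller groups, and taking a separate supremum on each, can only increase the score. We refer to this fact as *splitting*.

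Our bounds involve the error of a correct forecast on independent data,
$$r_L:=\sup_{p_1,\dots,p_L\in\Delta(\mathcal Y)}\mathbb E\left[e\Big(\Gamma\Big(\frac1L\sum_{j=1}^Lp_j\Big),\ \frac1L\sum_{j=1}^L\delta_{Y_j}\Big)\right],$$
where the $Y_j\sim p_j$ are independent.

**Lemma 3 (Error on Independent Data).** For Euclidean calibration gambles, $r_L\le L^{-1/2}$. For event gambles whose classes all have VC dimension at most $d$, $r_L\le C\sqrt{d/L}$ with an absolute constant $C$.

*Proof.* In the first case, the independent vectors $\nu_\gamma(Y_j)$ have means that sum to zero and variances at most one. Thus $\mathbb E\|\sum_j\nu_\gamma(Y_j)\|_2^2\le L$.

In the second case, symmetrization bounds $r_L$ by twice the largest Rademacher average of a class $\mathcal E_\gamma$ on $L$ points. This step uses only independence. The Rademacher average is $O(\sqrt{d/L})$ (Vershynin, 2018, proof of Theorem 8.3.23). ∎

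## 3 Forecaster Can Make the Outcomes Look Independent

### 3.1 The Exponent is a Sample Size for Independent Data

**Theorem 4 (From Independent Data to Adversarial Data).** Let $(R_\gamma)$ be any fair family, and let $L\ge1$ and $M\ge2$ be integers. There is a forecaster such that, against every adaptive Nature and for every $n$,
$$\mathbb E[S_n]\ \le\ r_L+10\sqrt{\frac{\ln K}{M}}+\frac{2LM^L}{n}.$$

The theorem assumes no relation between the restrictions of different forecasts.

**Corollary 5 (Polylogarithmic Calibration).** Let $0<\varepsilon\le1/2$ and $K\ge3$. Against an adaptive Nature, expected score $\varepsilon$ is achieved

(a) in $(\varepsilon^{-1}\log K)^{O(1/\varepsilon^2)}$ rounds for every identification function;

(b) in $(\varepsilon^{-1}\log K)^{O(d/\varepsilon^2)}$ rounds for event gambles of VC dimension at most $d$.

The implied constants are absolute.

*Proof.* Use Lemma 3 to choose $L$ with $r_L\le\varepsilon/3$. Take $M=\lceil900\varepsilon^{-2}\ln K\rceil$ and $n\ge6LM^L/\varepsilon$. ∎

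For example, half-lines have bounded VC dimension. So distribution forecasts of a $b$-bit number can be calibrated in Kolmogorov distance in a number of rounds polynomial in $b$, without any smoothness assumption on Nature.

The result also covers compact outcome spaces on which all gambles are $\lambda$-Lipschitz. Rounding the outcomes to an $(\varepsilon/\lambda)$-net changes the score by at most $\varepsilon$. For $\mathcal Y=[0,1]^m$ and fixed $\varepsilon$ and $\lambda$, part (a) thus gives a bound polynomial in $m$, whatever the set of forecasts.

### 3.2 The Forecaster Writes Tickets and Uses Each One $L$ Times

**Calendar.** Group the rounds into *days* of $L$ consecutive rounds. The $j$th round of each day belongs to *lane* $j$. For $j=0,\dots,L$, cut the days into consecutive *$j$-blocks* of $M^j$ days. For $j\ge1$, a $j$-block consists of $M$ many $(j-1)$-blocks. We call these its *parts* and number them $1,\dots,M$.

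**Tickets.** At the start of day $i$, Forecaster chooses $p_{i,1},\dots,p_{i,L}\in\Delta(\mathcal Y)$ by rule (2) below. It writes on *ticket* $i$ the value
$$\gamma_i:=\Gamma\Big(\frac1L\sum_{j=1}^Lp_{i,j}\Big).$$

**Forecasts.** During a $j$-block, lane $j$ goes through the tickets written in the preceding $j$-block. In each of its rounds it draws uniformly one of these tickets that it has not yet used, and announces the ticket's value. During the first $j$-block it announces an arbitrary value.

Each ticket is thus used exactly once in each lane. Let $y_{i,j}$ be the outcome of the round in which lane $j$ uses ticket $i$. The calendar has the following property.

> **(T)** The outcomes $y_{i,1},\dots,y_{i,j-1}$ are known by the end of the $(j-1)$-block that follows the one containing day $i$.

Indeed, for $l<j$, the $l$-block after the one containing $i$ lies in the same $(j-1)$-block as $i$ or in the next one.

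**Auxiliary gambles.** Let $\tau_i(z_1,\dots,z_L):=e(\gamma_i,\frac1L\sum_j\delta_{z_j})$. Changing one argument changes $\tau_i$ by at most $2/L$. Define
$$h_{i,j}(y):=\mathbb E\big[\tau_i(y_{i,1},\dots,y_{i,j-1},y,Y_{j+1},\dots,Y_L)\big],\qquad f_{i,j}:=h_{i,j}-\mathbb E_{p_{i,j}}[h_{i,j}].$$
The first expectation is only over fictitious independent outcomes $Y_l\sim p_{i,l}$. The gamble $f_{i,j}$ has mean zero under $p_{i,j}$, and its values lie in an interval of length $2/L$. In particular, $|f_{i,j}|\le2/L$.

Since $\mathbb E_{p_{i,j+1}}[h_{i,j+1}]=h_{i,j}(y_{i,j})$, these gambles telescope:
$$\tau_i(y_{i,1},\dots,y_{i,L})=\mathbb E_{p_{i,1}}[h_{i,1}]+\sum_{j=1}^Lf_{i,j}(y_{i,j})\ \le\ r_L+\sum_{j=1}^Lf_{i,j}(y_{i,j}).\tag{1}$$

**Choice of the distributions.** Fix a $j$-block. Let $F_c$ be the average of $f_{i,j}$ over the days $i$ in its part $c$. On every day $i$ of part $c$, Forecaster takes $p_{i,j}=\pi_c$, where
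$$\pi_c(y)\ \propto\ \exp\big(\eta\,(F_{c-2}(y)+F_{c-4}(y)+\cdots)\big),\qquad\eta:=2L\sqrt{\frac{\ln K}{M}}.\tag{2}$$
The sum runs over positive indices, so $\pi_1$ and $\pi_2$ are uniform. By (T), $F_{c-2}$ is known before part $c$ begins. The forecaster is therefore well defined.

### 3.3 Proof of Theorem 4

Put $\theta:=\sqrt{(\ln K)/M}$. Fix a lane $j$ and a $j$-block $I$ of $W=M^j$ tickets. We first show that
$$\mathbb E\Big[\frac1W\sum_{i\in I}f_{i,j}(y_{i,j})\Big]\le\frac{10\,\theta}{L}.\tag{3}$$

Let $\tilde f_i:=f_{i,j}$ for tickets in the first $M-1$ parts of $I$, and let $\tilde f_i:=0$ in the last part. This replacement changes the average in (3) by at most $2/(LM)$. By (T), all the functions $\tilde f_i$ are determined by the end of $I$, before lane $j$ uses any of these tickets.

**Step 1: No single outcome wins against the whole block.** Let
$$Z_c:=\sum_y\exp\big(\eta\,(F_c(y)+F_{c-2}(y)+\cdots)\big),\qquad Z_0=Z_{-1}=K.$$
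The gamble $F_c$ has mean zero under $\pi_c$ and ranges over an interval of length $2/L$. Hoeffding's lemma gives
$$\frac{Z_c}{Z_{c-2}}=\mathbb E_{\pi_c}\big[\exp(\eta F_c)\big]\le\exp\Big(\frac{\eta^2}{2L^2}\Big).$$
Multiply these inequalities over $c\le M-1$, and bound each of $Z_{M-1}$ and $Z_{M-2}$ from below by its term for $y$. For every $y\in\mathcal Y$ we obtain
$$\frac1W\sum_{i\in I}\tilde f_i(y)=\frac1M\sum_{c=1}^{M-1}F_c(y)\le\frac{2\ln K}{\eta M}+\frac{\eta}{2L^2}=\frac{2\theta}{L}.\tag{4}$$

**Step 2: Nature cannot match outcomes to tickets.** Condition on everything up to the end of $I$. Consider the round of lane $j$ at which $m$ tickets of $I$ remain unused. They form a uniformly random $m$-element subset $U$ of $I$.

Given the past, the next ticket is uniform on $U$ and independent of Nature's outcome. The expected value of its gamble $\tilde f_i$ at that outcome is therefore at most
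$$\mathbb E\Big[\max_y\frac1m\sum_{i\in U}\tilde f_i(y)\Big].$$

For fixed $y$, the average over $U$ minus the average over $I$ is centered and sub-Gaussian with variance proxy $(2/L)^2/m$. This follows from Hoeffding's lemma and the comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4). The expected maximum of $K$ such variables is at most $(2/L)\sqrt{2\ln K/m}$.

Now average over $m=1,\dots,W$. Using (4), $\sum_{m\le W}m^{-1/2}\le2\sqrt W$ and $W\ge M$, we bound the left side of (3) by
$$\frac2L\Big(\theta+2\sqrt2\,\theta+\frac1M\Big).$$
Since $M\ln K\ge1$, we have $1/M\le\theta$. This proves (3).

**Step 3: Adding up the tickets.** An $L$-block has $P=LM^L$ rounds. If $n<2P$, the theorem is trivial because $S_n\le1$. Otherwise, let $J$ be the set of tickets written in the first $\lfloor n/P\rfloor-1$ many $L$-blocks.

All $L$ uses of every ticket in $J$ occur by round $n$. They account for all but at most $2P$ rounds, and each remaining round contributes at most one. By splitting,
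$$nS_n\le L\sum_{i\in J}\tau_i(y_{i,1},\dots,y_{i,L})+2P.$$
For every $j$, the set $J$ is a union of $j$-blocks. So (1) and (3) give
$$n\,\mathbb E[S_n]\le L|J|\,(r_L+10\theta)+2P.$$
Since $L|J|\le n$, the theorem follows. ∎

## 4 The Exponent Cannot Be Improved

The forecaster above spends a factor of order $\log K$ on each independent observation. We now show that this cost is necessary.

**Theorem 6 (Lower Bound).** Let $L\ge1$, $M\ge2$ and $K\ge2^{2LM}$. On $K$ outcomes there are

(a) an identification function with values in $\mathbb R^{2L+3}$, and

(b) event gambles of VC dimension at most $2L+3$,

with the following property. For every forecaster and every $n\le M^L$, some fixed outcome sequence forces $\mathbb E[S_n]\ge1/(28\sqrt{L+1})$ in case (a), and $\mathbb E[S_n]\ge1/28$ in case (b).

**Corollary 7 (Worst-Case Horizon).** Let $\varepsilon$ be sufficiently small and $\log K\ge\varepsilon^{-3}$. The largest horizon of an identification function on $K$ outcomes is
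$$(\log K)^{\Theta(1/\varepsilon^2)}.$$
The same holds against an adaptive Nature.

*Proof.* The upper bound is Corollary 5. For the lower bound, take $L=\lfloor(28\varepsilon)^{-2}\rfloor-2$ and $M=\lfloor(\log_2K)/(2L)\rfloor$. Then $M\ge(\log K)^{1/3}$, and Theorem 6 gives $N(\varepsilon)>M^L$. ∎

In the construction, each outcome carries a time stamp. A forecast names the median time of its own use and describes what happens from that time on. About half of its uses must therefore come before the described events can be known.

*Proof of Theorem 6.*

**Outcomes.** Identify the rounds with the strings $t\in\{1,\dots,M\}^L$ in lexicographic order. An outcome is a pair $(t,x)$ with $x\in\{0,1\}^{L\times M}$. There are $M^L2^{LM}\le K$ such pairs. Any further outcomes are copies of one of them.

**Forecasts.** A time $s$ divides the outcomes into $2L+3$ cells, some possibly empty:

- the *early* cell, where $t<s$;
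- the cells $(0,b)$ for $b\in\{0,1\}$, where $t=s$ and $x_{L,s_L}=b$;
- the *late* cells $(j,b)$ for $1\le j\le L$ and $b\in\{0,1\}$, where $t>s$, the strings first differ in digit $j$, and $x_{j,s_j+1}=b$.

Let $\chi_s(y)$ be the indicator vector of the cell of $y$. Call a probability vector $w$ on the cells *admissible* if its early mass and its total late mass are both at most $1/2$. A forecast is a pair $\gamma=(s,w)$ with $w$ admissible, and
$$\nu_\gamma(y):=\tfrac12\big(\chi_s(y)-w\big).$$
Given $\phi$, take a median $s$ of its time stamp and $w=\mathbb E_\phi[\chi_s]$. This shows that $\nu$ is an identification function.

For (b), assign such a pair $(s,w)$ to each distribution forecast, and let its events be all unions of cells of $s$. Merging forecasts with the same pair can only lower the score. It therefore suffices to bound
$$\frac1{2n}\sum_\gamma D_\gamma,\qquad D_\gamma:=\Big\|\sum_{t:\,v_t=\gamma}\big(\chi_s(y_t)-w\big)\Big\|_p,$$
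with $p=2$ for (a) and $p=1$ for (b). Put $\kappa:=(L+1)^{1/p-1}\le1$.

**Nature.** Draw an independent fair bit $b_u$ for each nonempty string $u$ of length at most $L$ over $\{1,\dots,M+1\}$. In round $t$, output $(t,x)$ with
$$x_{j,i}=\begin{cases}b_{(t_1,\dots,t_{j-1},i)}&\text{if }i\le t_j,\\0&\text{otherwise.}\end{cases}$$

Fix $\gamma=(s,w)$. Let $n_\gamma$ count its uses, and let $m_\gamma$ count its uses in rounds $t\le s$.

**Early uses are costly.** Consider the $L+1$ distinct bits
$$c_0=b_s,\qquad c_j=b_{(s_1,\dots,s_{j-1},s_j+1)}\quad(1\le j\le L).$$
None of them appears in an outcome before round $s$. They are therefore independent of $m_\gamma$. Moreover, Nature never produces an outcome in any of the cells $(j,1-c_j)$. Keeping only these coordinates gives
$$D_\gamma\ge n_\gamma\big\|(w_{j,1-c_j})_{j=0}^L\big\|_p\ge m_\gamma\,\kappa\sum_{j=0}^Lw_{j,1-c_j}.$$
The last sum has expectation $(1-w_{\rm early})/2\ge1/4$. Hence
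$$\mathbb E[m_\gamma]\le\frac4\kappa\,\mathbb E[D_\gamma].\tag{5}$$

**Early uses are necessary.** The early cell and the two cells $(0,b)$ have total $w$-mass at least $1/2$. Together they receive exactly $m_\gamma$ of the $n_\gamma$ outcomes. Each coordinate of a vector is bounded by its norm, so
$$\frac{n_\gamma}2-m_\gamma\le3D_\gamma.\tag{6}$$

Take expectations in (6), add (5), and sum over $\gamma$. This gives $n/2\le(7/\kappa)\,\mathbb E\sum_\gamma D_\gamma$. The expected score is thus at least $\kappa/28$, and some realization of Nature's bits attains this bound. ∎

## 5 On the Relationship between Regret and Calibration: The Scale Decides

Throughout this section the gambles are Euclidean calibration gambles, and $0<\varepsilon\le1$.

### 5.1 Horizon and Scale Bound Each Other

In the duality of Derr and Williamson (2024), regret gambles may be multiplied by arbitrarily large factors. We keep track of the factor. Since the property need not be elicitable, we allow the loss to have its own set of actions.

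**Definition 8 (Regret Scale).** A *surrogate* consists of a set $\mathcal A$ of actions, losses $\ell_a:\mathcal Y\to[0,1]$, and a finitely supported distribution $\rho_a$ on $\mathcal V$ for each $a\in\mathcal A$. Write
$$\operatorname{Reg}(a,\phi):=\sup_{a'\in\mathcal A}\mathbb E_\phi[\ell_a-\ell_{a'}].$$
The *regret scale* $\Lambda(\varepsilon)$ is the infimum of all $\beta\ge0$ for which some surrogate satisfies
$$\mathbb E_{\gamma\sim\rho_a}[e(\gamma,\phi)]\le\varepsilon+\beta\operatorname{Reg}(a,\phi)\qquad\text{for all }a\text{ and }\phi.\tag{7}$$

This definition involves no sequential play, and it does not require the loss to be learnable online.

**Theorem 9 (Quantitative Duality of Calibration and Regret).** For every identification function,
$$\Lambda(\varepsilon)\le\frac{N(\varepsilon^2)}{\varepsilon}\qquad\text{and}\qquad N(4\varepsilon)\le\lceil\varepsilon^{-2}\rceil^{\lfloor\Lambda(\varepsilon)/\varepsilon\rfloor+1}.$$
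Consequently, a collection of identification functions, on outcome sets of any sizes, has uniformly bounded horizon at every accuracy if and only if it has uniformly bounded regret scale at every accuracy.

### 5.2 Proving the Duality

The second inequality uses a tree of time scales, as in Dagan et al. (2024) and Peng and Rubinstein (2024). We state this step for arbitrary restrictions because Section 6 also needs it.

**Lemma 10 (Tree Lemma).** Suppose there are deterministic rules of the following two kinds.

(i) For each $\gamma$, a rule faces any $\phi_1,\dots,\phi_B$ and picks $g_i\in\operatorname{conv}R_\gamma$ before seeing $\phi_i$. It guarantees
$$e\Big(\gamma,\frac1B\sum_i\phi_i\Big)\le\frac1B\sum_i\mathbb E_{\phi_i}[g_i]+\delta_1.$$

(ii) In steps $j=1,\dots,D$, a rule picks a finitely supported distribution $\rho_j$ on $\mathcal V$ and then sees an arbitrary $g_j\in\sum_\gamma\rho_j(\gamma)\operatorname{conv}R_\gamma$. It guarantees $\frac1D\sum_jg_j(y)\le\delta_2$ for all $y$.

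Then $N(\delta_1+\delta_2)\le B^D$.

*Proof.* Arrange $n=B^D$ rounds as the leaves of a $B$-ary tree. We attach distributions to internal nodes and gambles to edges.

At a node $u$, let $\rho_u$ be the output of rule (ii) on the gambles along the path to $u$. For each $\gamma$ in its support, run rule (i) on the empirical outcome distributions of the children of $u$. The edge to the $i$th child receives the $\rho_u$-average of the gambles chosen for step $i$. Each object is determined before the first round below it.

Forecaster picks a depth uniformly from $\{0,\dots,D-1\}$. At each node $u$ of that depth, it draws a forecast from $\rho_u$ and holds it for all rounds below $u$.

Fix the outcome sequence, so that all attached objects are deterministic. Let $g_{t,1},\dots,g_{t,D}$ be the gambles on the path to round $t$. Splitting, followed by (i) and (ii), gives
$$\mathbb E[S_n]\le\delta_1+\frac1{nD}\sum_{t=1}^n\sum_{j=1}^Dg_{t,j}(y_t)\le\delta_1+\delta_2.\qquad∎$$

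*Proof of Theorem 9.*

**From a forecaster to a loss.** Let a forecaster achieve expected score $\varepsilon^2$ in $n$ rounds. For an outcome history $h$, let $\rho_h$ be the marginal law of its next forecast. For $|h|\le n$, define
$$u_h(y):=\sum_{s=1}^{|h|}\Big(\mathbb E_{\gamma\sim\rho_{h_{<s}}}\big\langle\nu_\gamma(y),\nu_\gamma(h_s)\big\rangle-\varepsilon^2\Big).$$
For fixed $y$, the function $\langle\nu_\gamma(y),\nu_\gamma(\cdot)\rangle$ belongs to $R_\gamma$. The forecaster's guarantee therefore implies
$$u_h\le0=u_\emptyset\qquad\text{whenever }|h|=n.\tag{8}$$

Take as actions the histories of length less than $n$, with losses
$$\ell_h:=\frac{(1-\varepsilon^2)n-u_h}{2n}\in[0,1].$$
Fix an action $h$ and a distribution $\phi$. Appending a random outcome $Y'\sim\phi$ to $h$ gives
$$\mathbb E_{Y'}\,\mathbb E_\phi[u_{hY'}-u_h]=\mathbb E_{\gamma\sim\rho_h}\big[e(\gamma,\phi)^2\big]-\varepsilon^2.$$
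The extended history is either an action or, by (8), no better than the empty history. The left side is thus at most $2n\operatorname{Reg}(h,\phi)$. Since $x\le\varepsilon/2+x^2/(2\varepsilon)$ for every real $x$, inequality (7) holds with $\beta=n/\varepsilon$.

**From a loss to a forecaster.** Let $B=\lceil\varepsilon^{-2}\rceil$ and $D=\lfloor\Lambda(\varepsilon)/\varepsilon\rfloor+1$. Choose a surrogate satisfying (7) with $\beta\le\varepsilon D$. Projected online gradient ascent on the unit ball provides rule (i) with $\delta_1=B^{-1/2}\le\varepsilon$.

For rule (ii), extend $\ell$ and $\rho$ linearly to finite mixtures $x$ of actions. Inequality (7) remains valid for mixtures. Start from any $x_1$, and play $\rho_{x_j}$ in step $j$. Whatever gamble $g_j$ appears, it satisfies
$$\mathbb E_\phi[g_j]\le\varepsilon+\beta\sup_a\mathbb E_\phi[\ell_{x_j}-\ell_a]\qquad\text{for all }\phi.$$
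Since $\Delta(\mathcal Y)$ is compact, the minimax theorem yields a finite mixture $x_{j+1}$ such that, pointwise,
$$g_j\le2\varepsilon+\beta\,(\ell_{x_j}-\ell_{x_{j+1}}).$$
These regret gambles telescope, so (ii) holds with $\delta_2=2\varepsilon+\beta/D\le3\varepsilon$. Lemma 10 completes the proof. ∎

### 5.3 Both Ends of the Duality Occur

The horizon can be polynomial in the scale, and it can be exponential. The first case occurs for the interpolated median on $\mathcal Y=\{1,\dots,K\}$, given by
$$\nu_\gamma(y)=\min\{1,\max\{0,\gamma-y+1\}\}-\tfrac12,\qquad\gamma\in[0,K].$$

**Proposition 11 (Sharpness of the Duality).**

(a) For the median, $\Lambda(\varepsilon)\ge(1/4-\varepsilon)\lfloor\log_2K\rfloor$ and $N(1/64)\ge\lfloor\log_2K\rfloor/64$. By Corollary 5, its horizon is polynomial in $\log K$ at each fixed accuracy.

(b) For the identification function of Theorem 6 with $L=1$, we have $N(1/40)>M$ and $\Lambda(\varepsilon)=O(\varepsilon^{-3}\log(M/\varepsilon))$.

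*Proof.* (a) Given a surrogate, let $H(I)\in[0,1]$ be the infimum of its expected loss under the uniform distribution on an interval $I$. Split $I$ into equal halves $I_0$ and $I_1$. Every $\nu_\gamma$ is constantly $1/2$ on the left half or constantly $-1/2$ on the right half.

Average (7) over the two halves, and let the action approach optimality for $I$. This gives
$$\tfrac14\le\varepsilon+\beta\Big(H(I)-\tfrac12H(I_0)-\tfrac12H(I_1)\Big).$$
Averaging over the dyadic intervals of each length and summing over $\lfloor\log_2K\rfloor$ lengths proves the first claim. The second follows from Theorem 9 with $\varepsilon=1/8$.

(b) The bound on the horizon is Theorem 6. For the scale, put $\delta=\varepsilon^2/4$. An action is a pair $(q,w)$. Here $q$ is a distribution on the $M$ times with $q\ge\delta/M$, and $w$ is any probability vector on the five cells. With $s$ a chosen median of $q$, define
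$$\ell_{q,w}(t,x):=-\delta^{-1}\ln q(t)+\|w-\chi_s(t,x)\|_2^2.$$
The associated forecast is $\gamma=(s,\Pi w)$, where $\Pi$ is the Euclidean projection onto the admissible vectors. We rescale the loss at the end.

Let $\phi$ have time marginal $q^*$, put $w^*=\mathbb E_\phi[\chi_s]$, and let $r$ be the regret of $(q,w)$. Comparison with $(q,w^*)$ gives $\|w-w^*\|_2^2\le r$. The squared term of the loss lies in $[0,2]$, so comparison with an action that uses $(1-\delta)q^*+\delta/M$ gives $\mathrm{KL}(q^*\|q)\le4\delta+\delta r$.

Replacing the time marginal of $\phi$ by $q$ makes its vector of cell probabilities admissible. Hence $\|\Pi w^*-w^*\|_2\le\|q^*-q\|_1$. By Pinsker's inequality,
$$e(\gamma,\phi)^2=\tfrac14\|\Pi w-w^*\|_2^2\le\tfrac12r+\mathrm{KL}(q^*\|q)\le\varepsilon^2+r.$$
Thus $e(\gamma,\phi)\le\varepsilon+r/(2\varepsilon)$. The loss has range $O(\varepsilon^{-2}\log(M/\varepsilon))$, and rescaling it to $[0,1]$ proves the claim. ∎

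## 6 Distribution Forecasts Fall into Three Regimes

Let $\mathcal E$ be a class of subsets of an infinite set $\mathcal X$ that contains $\emptyset$ and is closed under complements. On each finite $\mathcal Y\subset\mathcal X$, consider the event gambles in which every forecast is tested on the restriction of $\mathcal E$ to $\mathcal Y$. Let $N_{\mathcal E}(K,\varepsilon)$ be the largest resulting horizon over all $\mathcal Y$ of size at most $K$.

**Theorem 12 (Trichotomy).** Fix $0<\varepsilon\le1/64$. As $K\to\infty$:

(a) if $\mathcal E$ has finite Littlestone dimension, then $N_{\mathcal E}(K,\varepsilon)$ is bounded;

(b) if $\mathcal E$ has infinite Littlestone dimension and finite VC dimension, then $N_{\mathcal E}(K,\varepsilon)=(\log K)^{\Theta(1)}$;

(c) if $\mathcal E$ has infinite VC dimension, then $N_{\mathcal E}(K,\varepsilon)=K^{\Theta(1)}$.

The implied constants depend on $\mathcal E$ and $\varepsilon$.

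The new regime is (b). Part (a) is close to results of Fishelson et al. (2025), and the upper bound in (c) is due to Peng (2025). We use three known facts.

- **(F1)** A class has infinite Littlestone dimension if and only if, for every $K$, there are points $y_1,\dots,y_K$ and events $E_1,\dots,E_K$ with $y_i\in E_j\Leftrightarrow i\le j$. This is due to Shelah and Hodges; see Alon et al. (2019). The condition is unchanged when points and events exchange roles.
- **(F2)** Suppose the rows of a finite binary matrix have Littlestone dimension at most $d$. Then a deterministic rule choosing mixtures of rows has regret $O(\sqrt{dm\log m})$ over $m\ge2$ steps, against linear gains with coefficient vectors of $\ell_1$-norm at most two. For signed unit vectors this follows from the sequential Rademacher bounds of Rakhlin et al. (2015). For general vectors, run that rule on random signed unit vectors with proportional means and average its outputs.
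- **(F3)** Distributions on $K$ outcomes can be $\varepsilon$-calibrated in $\ell_1$-norm in $K^{\tilde O(1/\varepsilon^2)}$ rounds (Peng, 2025, Theorem 1.1).

*Proof of Theorem 12.*

(a) We apply Lemma 10. Fact (F2), with events as rows and gain vectors $\phi_i-\gamma$, provides rule (i).

For rule (ii), take the outcomes as rows. By (F1), they also have finite Littlestone dimension. In step $j$, forecast the chosen mixture of outcomes $\gamma_j$. The gamble that follows has the form $g_j=z_j-\mathbb E_{\gamma_j}[z_j]$, where $z_j$ is a mixture of indicators of events. So $\max_y\sum_jg_j(y)$ is exactly the regret in (F2). Both $\delta_1$ and $\delta_2$ can thus be made at most $\varepsilon/2$ with $B$ and $D$ independent of $K$.

(b) The upper bound is Corollary 5(b). For the lower bound, take the $K$ ordered points from (F1), and replace each distribution forecast $\psi$ by an interpolated median $\gamma$ of $\psi$. The function $\nu_\gamma$ is a convex combination of the gambles $\mathbf 1_{E_j}-\psi(E_j)$, with $E_0=\emptyset$. Complements give the same for $-\nu_\gamma$. The score therefore does not increase, and Proposition 11(a) applies.

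(c) The upper bound is (F3). For the lower bound, take $K$ shattered points and $n\le K/16$ independent uniform outcomes. Test a forecast $\psi$ on the event consisting of all observed outcomes $y$ with $\psi(y)\le1/(4n)$. This event has $\psi$-mass at most $1/4$.

In each round, the outcome misses the event of the current forecast with probability at most $4n/K\le1/4$. Hence $\mathbb E[S_n]\ge1/2$. ∎

## 7 Related Work

We first discuss rates of calibration, and then the links between calibration and losses.

### 7.1 Rates of Calibration

**High-dimensional forecasts.** Peng (2025) proved the first bound polynomial in $K$. Fishelson and Mohri (2026) improved the dependence on the accuracy by means of harmonic weights. For optimal exponents in these settings, including a result of Zou for the simplex, see *Sharp Bounds for High-Dimensional Online Calibration* (2027).

For means in a fixed norm, Fishelson et al. (2025) obtain $\exp(\tilde O(\rho/\varepsilon^2))$ rounds, where $\rho$ measures the difficulty of online linear optimization. For Kolmogorov distance $\rho$ grows with $\log K$, so this bound remains polynomial in $K$. Theorem 4 puts a sample size for independent data in the exponent instead. It also lets the norm depend on the forecast.

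**Calibration of properties.** Gupta et al. (2022), Noarov and Roth (2023) and Hu et al. (2025) give online algorithms for quantiles and other low-dimensional properties under regularity assumptions. They also handle subgroups, which we do not.

**Binary outcomes.** Qiao and Valiant (2021), Dagan et al. (2025) and Noarov (2026) study vanishing $\varepsilon$ for $K=2$ through sign-preservation games. Those games resemble our median example. Nested random blocks, as in Section 4, appear in these works and in Peng (2025).

**Ingredients of the forecaster.** Working on many time scales goes back to selective prediction (Drucker, 2013; Qiao and Valiant, 2019) and to the swap regret reductions cited above. The entropy argument in the warm-up is familiar from correlation rounding (Raghavendra and Tan, 2012). Rule (2) is multiplicative weights over outcomes, as in Hardt and Rothblum (2010). Our addition is to use one forecast once on each time scale, so that the telescoping identity (1) applies.

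### 7.2 Duality of Calibration and Regret

**Reductions.** Foster and Vohra (1998) derived calibration from regret. Abernethy et al. (2011) related approachability to online linear optimization, where the learner chooses test directions. In Theorem 9 the loss is instead attached to actions that determine forecasts. Its construction from histories resembles Rochet's (1987) construction of a potential. Testing a forecaster with its own residual appears in Hazan and Kakade (2012).

**Identification and elicitation.** The two notions essentially coincide for continuous scalar properties (Steinwart et al., 2014). For vectors they can require very different numbers of parameters (Jia, 2026). Theorem 9 shows that for dimension-free calibration the relevant quantity is the scale of the loss, whatever its number of parameters.

## 8 Conclusion

An adversary costs the forecaster a factor of order $\log K$ for each independent observation that a test requires, and in the worst case this cost is unavoidable. Achieving this rate needs only the fairness of the gambles. Removing the dependence on $K$ needs more: for Euclidean calibration gambles, it is possible exactly when regret gambles of bounded scale approximately dominate them.

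### 8.1 Future Work

The lower bound in Corollary 7 uses an identification function of dimension about $1/\varepsilon^2$. What is the optimal exponent in fixed dimension? For events of VC dimension $d$, where between $d$ and $d/\varepsilon^2$ does the exponent lie? Is there a counterpart of Theorem 9 for an adaptive Nature? Finally, for which properties can the forecaster of Section 3 be run in time polynomial in $\log K$?

## References

J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.

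R. Derr and R. C. Williamson. Evaluation metrics as averaged outcomes of fair gambles. arXiv:2401.14483, 2024.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

E. Hazan and S. Kakade. (Weak) calibration is computationally hard. *COLT*, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

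L. Hu, H. Luo, S. Senapati and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.

J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.

G. Noarov and A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.

B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

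A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

*Sharp Bounds for High-Dimensional Online Calibration*. arXiv:2612.46695, 2027.

I. Steinwart, C. Pasin, R. Williamson and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
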